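# The limits of approximating the bandwidth via random subsets and random projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige's algorithm PLOGBAND approximates the bandwidth of an $n$-vertex graph by sorting the vertices according to a random linear combination of their distances from random subsets. We show that its approximation ratio is $\Theta((\log n)^3)$. Thus a factor of $\sqrt{\log n}$ can be removed from the original analysis, as Feige suggested, but no larger power of $\log n$. The lower bound is not a consequence of the particular parameters. If ties are broken in the worst way, it holds for every linear combination of distances from up to $n^\epsilon$ independent random subsets of arbitrary densities, provided that the coefficients are chosen before the subsets. We also construct trees on which every one-to-one Euclidean embedding that respects the automorphisms, followed by a random projection, loses a factor of $\Omega((\log n)^{5/2})$.

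## 1 Introduction

Let $G(V,E)$ be a connected graph on $n$ vertices. If the vertices are listed in some order, the *bandwidth* of the order is the largest difference between the positions of two neighbors. The smallest value over all orders is denoted by $B^*$. It is NP-hard to approximate $B^*$ within any constant factor [3].

Feige [6] gave the first polylogarithmic approximation. His algorithm PLOGBAND embeds $G$ in Euclidean space, using distances from random subsets as coordinates [2, 10], and then projects on a random line. It runs in nearly linear time, and its ratio was shown to be $O((\log n)^{3.5}\sqrt{\log\log n})$. The analysis introduced *volume respecting embeddings*. Feige asked whether the analysis of PLOGBAND can be improved by a factor of $\sqrt{\log n}$, and whether his bound on volume distortion can be improved.

Later progress came from changing the algorithm. Dunagan and Vempala [4] used the semidefinite relaxation of [1] to obtain a ratio of $O((\log n)^3\sqrt{\log\log n})$. Lee's embedding [9] improves this to $O((\log n)^3(\log\log n)^{1/4})$, the best published ratio that we know of. Krauthgamer, Lee, Mendel and Naor [7] constructed a new embedding with volume distortion $O(\log n)$ for sets of every size $k$, which is optimal for $k<n^{1/3}$ [8]. With Feige's analysis it gives a ratio of $O((\log n)^{3.5})$.

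As for lower bounds, bad examples are known for breadth first search heuristics [14], and for projections of embeddings that respect only distances [6, Proposition 13]. We are not aware of an earlier superlogarithmic lower bound on the ratio of PLOGBAND.

We determine this ratio up to a constant factor: it is $\Theta((\log n)^3)$. The same graphs defeat every choice of densities and coefficients for up to $n^\epsilon$ independent random subsets, under worst case tie breaking. Hence Feige's parameters are optimal within this family. The matching upper bound slightly improves on [4, 9], and needs no semidefinite programming. Its proof also shows that the embedding used by PLOGBAND, given $O(k\log^2 n)$ coordinates, already has volume distortion $O(\log n)$ for sets of any size $k$. Finally, no one-to-one embedding that respects the symmetries of the graph can bring the ratio of random projection below order $(\log n)^{5/2}$.

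### 1.1 Overview

Our examples consist of many large stars, joined by long paths into a hierarchy of $\Theta(\log n)$ levels. The stars can be laid out side by side. Under a random projection, however, sibling clusters are shifted independently, and they overlap. We show that the overlaps accumulate. The density of stars near a typical star grows by a factor of $\log n$, and with probability $n^{-\delta}$ it grows by another such factor. Many independent copies ensure that this happens somewhere.

For PLOGBAND there are two more factors of $\sqrt{\log n}$. Only a $1/\log n$ fraction of the coordinates separates the clusters of a given level, so the shifts are short. On the other hand, an edge that is sensitive to all levels may be stretched to length $\sqrt{\log n}$ at the most crowded place.

For the upper bound, we show that the loss of volume at a vertex is governed by the growth of the balls around it. Balls cannot grow quickly at many scales, and we use this when summing over sets of vertices.

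### 1.2 Roadmap

Section 2 describes the algorithms and states the results. Section 3 presents three lemmas and the hard graphs. Section 4 derives the theorems, and Section 5 proves the three lemmas. Section 6 lists open questions.

### 1.3 Notation

Distance in the graph is denoted by $d$, and $d(S,v)=\min_{u\in S}d(u,v)$, with $d(\emptyset,v)=0$. The set of vertices within distance $\rho$ of $v$ is $N(v,\rho)$. The *local density* $D$ is the maximum of $|N(v,\rho)|/2\rho$ over all $v$ and all integers $\rho\ge1$. It satisfies $1\le D=O(B^*)$. The bandwidth of the order under discussion is $B$.

For $k$ points in Euclidean space, Evol is the $(k-1)$-dimensional volume of their convex hull. For $U\subseteq V$, $\mathrm{Vol}(U)$ is the maximum Evol of the image of $U$ under a contraction. A contraction $\phi$ is *$(k,\eta)$-volume respecting* if $\mathrm{Evol}(\phi(U))\ge \mathrm{Vol}(U)/\eta^{k-1}$ whenever $|U|=k$.

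We write $\log$ for base 2 and $\ln$ for base $e$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences. We assume throughout that $n$ is sufficiently large, and we do not optimize constants.

## 2 The algorithms

**A random subsets algorithm:**

1. Choose an integer $L$, probabilities $p_1,\dots,p_L$, and real numbers $r_1,\dots,r_L$. The choice may be randomized and may depend on the graph.
2. Form sets $S_1,\dots,S_L$ by putting each vertex in $S_j$ with probability $p_j$, all decisions being independent.
3. Output the vertices sorted by $h(v)=\sum_j r_j\,d(S_j,v)$.

In PLOGBAND, the $p_j$ form a geometric progression from $1-1/\log\log n$ to $1/n$, and the $r_j$ are independent standard normal variables. Feige takes $L=\Theta((\log n)^4\log\log n)$ and breaks ties arbitrarily.

**Theorem 1** *There are constants $\epsilon,c>0$ and an infinite family of graphs with the following property. For every random subsets algorithm with $L\le n^\epsilon$, with probability $1-o(1)$, some way of breaking ties gives $B\ge cB^*(\log n)^3$. For PLOGBAND with $(\log n)^2\le L\le n^\epsilon$, this holds for every way of breaking ties.*

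**Theorem 2** *If $L\ge C(\log n)^3$, then on every connected graph, with probability $1-O(1/n)$, PLOGBAND outputs an order with $B=O(D(\log n)^3)$.*

An embedding $\phi$ of $V$ in Euclidean space is *symmetric* if $|\phi(\pi u)-\phi(\pi v)|=|\phi(u)-\phi(v)|$ for all $u,v$ and every automorphism $\pi$ of the graph. For example, for every $k$ some embedding of least volume distortion is symmetric. To obtain one, average the Gram matrix over the automorphisms and use the concavity of $\log\det$.

**Theorem 3** *There is an infinite family of trees such that for every one-to-one symmetric embedding, sorting by the projection on a uniformly random line gives $B\ge cB^*(\log n)^{5/2}$ with probability $1-o(1)$.*

The proofs appear in Section 4. We shall use $q_j=-\ln(1-p_j)$, so that $S_j$ misses a given nonempty set $A$ with probability $e^{-q_j|A|}$.

## 3 Volumes and piles

### 3.1 Volumes and local growth

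Let $\phi(v)=L^{-1/2}(d(S_1,v),\dots,d(S_L,v))$, with the probabilities of PLOGBAND. This map is a contraction. The *growth* at vertex $u$ and scale $\rho$ is
$$\kappa(u,\rho)=2+\log\frac{|N(u,\rho/2)|}{|N(u,\rho/4)|}.$$

**Lemma 4** *Let $2\le k\le n$ and $L\ge Ck(\log n)^2$. With probability at least $1-1/n$, every $U\subseteq V$ with $2\le|U|\le k$ has a vertex $u$ such that the distance of $\phi(u)$ from the affine hull of $\phi(U\setminus\{u\})$ is at least*
$$\frac{c\,d_u}{\sqrt{\kappa(u,d_u)\log n}},\qquad\text{where } d_u=d(U\setminus\{u\},u).$$

Bounds of this form are proved in [7] for the embedding constructed there, which uses random partitions and truncated distances. Lemma 4 concerns the plain distances from random subsets.

As in [6], remove the vertices of a $k$-set $U$ one at a time. When $u$ is removed, let its parent be a nearest remaining vertex. This gives a rooted tree on $U$ in which $d_u$ is the distance from $u$ to its parent, and
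$$(k-1)!\,\mathrm{Evol}(\phi(U))\ \ge\ \prod_{u\ne \text{root}}\frac{c\,d_u}{\sqrt{\kappa(u,d_u)\log n}}.\tag{1}$$
By [6, Theorem 3], $(k-1)!\,\mathrm{Vol}(U)$ is at most the product of the edge lengths of any spanning tree on $U$. Since $\kappa\le 2+\log n$, we obtain the following.

**Corollary 5** *If $2\le k\le n$ and $L\ge Ck(\log n)^2$, then $\phi$ is $(k,O(\log n))$-volume respecting with probability at least $1-1/n$.*

The corresponding bound in [6] is $O(\sqrt{\log n}\sqrt{\log n+k\log k})$.

To prove Theorem 2 we must keep the growth terms. Let $\omega(U)$ be the maximum of $\prod_{u\neq\text{root}}\kappa(u,d_u)/d_u$ over all rooted trees on $U$, with $d_u$ the distance in $G$ from $u$ to its parent. The next lemma strengthens [6, Theorem 10], up to the constant, by showing that these terms can be included for free.

**Lemma 6** $\sum_{|U|=k}\omega(U)\le n\,(CD\log n)^{k-1}$.

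### 3.2 Independent shifts create piles

A *hierarchy* is a sequence of random multisets $\Pi_0,\Pi_1,\dots$ of real numbers, where $\Pi_i$ has $4^i$ points. We require that $\Pi_{i+1}$ is obtained by translating the union of four independent copies of $\Pi_i$. The translation may depend on the copies and on further randomness. Let $Y_i$ be a uniformly random point of $\Pi_i$.

**Lemma 7** *Let $H$ be sufficiently large, let $\Pi_0,\dots,\Pi_{H'}$ be a hierarchy, and let $0<\tau\le w\le H^2\tau$. Suppose that for at least $H/8$ indices $i<H'$ there is a number $\mu_i$ such that*
$$\Pr\left[|Y_i-\mu_i|>4^i\tau\ln^6(2/\gamma)\right]\le\gamma/2\qquad\text{for all } 2^{-H/100}\le\gamma\le 1/2.\tag{2}$$
*Let $W$ be a uniformly random closed interval of length $w$ that contains $Y_{H'}$. Then for every $1\le a\le H$, with probability at least $e^{-a/200}$, the interval $W$ contains at least $c\,aHw/\tau$ points of $\Pi_{H'}$.*

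Evenly spread points would give only about $w/\tau$. The factor $H$ is familiar from critical branching processes, and from the work of Peres and Solomyak [13] on projections of random Cantor sets. We also need the factor $a$, and we must allow dependence between the levels.

### 3.3 The hard graphs

Let $H$ be a large multiple of 8. Put $M=4^{bH}$ and $m=M^{10}$, where $b\ge4$ is a sufficiently large integer constant.

**The tree $T$:**

1. Take a complete 4-ary tree of height $H$. Its vertices are called *nodes*, and their *levels* run from $0$ at the bottom to $H$ at the top. Nodes of level $0$ are called *centers*.
2. Replace each edge between levels $i$ and $i+1$ by a path of length $3\cdot4^i$. A node of level $i$ is now at distance $4^i-1$ from the centers below it.
3. Attach $m$ new vertices, called *leaves*, to each center.
4. Take $M$ copies of the result. Join the top node of each copy to a common *hub* by a path of length $M4^H$.

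**The graph $G$:**

1. For each vertex $v$ of $T$ other than the hub and the leaves, add vertices $v^+$ and $v^-$ that form a triangle with $v$.
2. For each edge $uv$ of $T$ that is not incident with a leaf, add the edges $u^+v^+$ and $u^-v^-$. Here both copies of the hub are the hub itself.
3. Call half of the leaves of each center $x$ *positive* and join them to $x^+$. Call the others *negative* and join them to $x^-$.

In either graph, the components left after removing the hub are the *gadgets*, and the vertices that are not leaves form the *skeleton*. The skeleton has at most $M^3$ vertices, and $\log n=\Theta(H)$.

**Proposition 8** *Both $T$ and $G$ have $B^*\le4m$.*

**Proof:** Number the centers consecutively from left to right. Give each node, and the hub, the number of the leftmost center below it. The paths are long enough to extend this numbering so that neighbors differ by at most one. Give $v^\pm$ the number of $v$, and give each leaf the number of its center. Every number is used at most $m+M^3\le2m$ times, so sorting by number gives bandwidth at most $4m$. $\Box$

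**Proposition 9** *Sort the vertices of $T$ or $G$ by a function $h$. Suppose that a set of $Q$ centers satisfies one of the following conditions.*

1. *All of them lie between two vertices whose distance is at most $\rho$.*
2. *For some $z$, all of them have $h\le z$, and each is within distance $\rho$ of a vertex with $h>z$ (or the same holds for $-h$).*

*Then $B\ge Qm/(\rho+2)$.*

**Proof:** In both cases the positions of these centers differ by at most $\rho B$. Hence the centers and their $Qm$ leaves fit in $(\rho+2)B+1$ positions. $\Box$

## 4 Analysis of the algorithms

### 4.1 The upper bound

**Proof: (Theorem 2.)** Let $k=\lceil\log n\rceil$, and fix a map $\phi$ that satisfies the conclusion of Lemma 4. After scaling, $h(v)=\langle r,\phi(v)\rangle$ for a standard normal vector $r$. Put $w=3\sqrt{\ln n}$. Since $\phi$ is a contraction, with probability at least $1-1/n$ every edge $uv$ has $|h(u)-h(v)|\le w$.

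Call a $k$-set *crowded* if $h$ maps it into an interval of length $w$. For $U=\{u_1,\dots,u_k\}$, the differences $h(u_i)-h(u_1)$ are jointly normal. Their covariance matrix has determinant $((k-1)!\,\mathrm{Evol}(\phi(U)))^2$. Bounding their density by its maximum and using (1), we get
$$\Pr[U\text{ is crowded}]\le\frac{w^{k-1}}{(k-1)!\,\mathrm{Evol}(\phi(U))}\le (C\log n)^{k-1}\omega(U).$$
By Lemma 6 and Markov's inequality, with probability at least $1-1/n$ there are at most $n^2(CD\log^2n)^{k-1}$ crowded sets.

We may assume that $B\ge k$. Any $k$ of the vertices spanned by the longest edge form a crowded set. Hence $(B/k)^k\le n^2(CD\log^2n)^{k-1}$, and so $B=O(kD\log^2n)$. $\Box$

### 4.2 The lower bound for random subsets

**Proof: (Theorem 1.)** We use the graph $G$, and choose $\epsilon$ so that $n^\epsilon\le4^{H/8}$. Fix $L$, the $p_j$ and the $r_j$. All estimates below are uniform in these parameters.

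**Reduction to one gadget.** The *core* of a gadget $\Gamma$ consists of its centers $x$ and their copies $x^\pm$. All core vertices have the same distance from the hub, and no vertex of $\Gamma$ is further from a core vertex than the hub is. Hence on the core, $h$ differs by an additive constant from
$$g(v)=\sum_jr_jX_j(v),\qquad X_j(v)=d\big((S_j\cap\Gamma)\cup\{\text{hub}\},v\big).$$
Call $\Gamma$ *bad* if the values of $g$ on its core force $B\ge cH^3m$ in every sorted order. Different gadgets are bad independently. By Proposition 8 and $M\ge256^H$, it suffices to show that a gadget is bad with probability at least $100^{-H}$. We do this in Cases 1 and 2 below. The degenerate Case 3 is treated directly.

**The hierarchy.** For a center $x$, let $I_{uj}(x)$ be the indicator of the event that $S_j$ contains no leaf below the level $u$ ancestor of $x$. Define
$$\xi_{ij}(x)=\mathbf 1[x\notin S_j]+6\sum_{u=0}^i4^uI_{uj}(x),\qquad f_i(x)=\sum_jr_j\xi_{ij}(x).$$
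The values of $f_i$ below a node of level $i$ depend only on the sampling of the centers and leaves below that node. Also, $f_{i+1}-f_i$ is constant below a node of level $i+1$. Hence these multisets of values form a hierarchy $\Pi_0,\dots,\Pi_H$.

If $S_j$ misses the skeleton, or contains a leaf of every center of $\Gamma$, then $X_j-\xi_{Hj}$ is constant on the centers of $\Gamma$. For $q_j\le M^{-5}$ the first event fails with probability at most $M^{-2}$. For $q_j>M^{-5}$ the same bound holds for the second event. Therefore
$$\Pr[\,g-f_H\text{ is constant on the centers of }\Gamma\,]\ge1-1/M.\tag{3}$$

**Grouping the coordinates.** Call $j$ *dense* if $q_jm\ge1$, and *sparse* if $q_jm<4^{-H}$. Split the remaining coordinates into the *groups*
$$J_t=\{j:\ 4^{-t}\le q_jm<4^{1-t}\},\qquad 1\le t\le H.$$
Let $\sigma_t=(\sum_{j\in J_t}r_j^2)^{1/2}$, and let $\sigma_{(1)}\ge\dots\ge\sigma_{(H)}$ be these numbers in sorted order. Choose $a$ to maximize $a^2\sigma_{(a)}$. Let $\Lambda$ be the maximum, and put $\tau_0=2^{20}\Lambda/H^2$.

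Call a level $i$ *calm* if $\sigma_t\le\tau_0(1+|t-i|)^4$ for all $t$. The group of rank $s$ has $\sigma_{(s)}\le\Lambda/s^2$, so it violates this condition for at most $\frac1{16}\sqrt{H/s}$ levels. The sum over $s$ is at most $H/8$. Hence at least $H/8$ levels in $[H/4,H/2]$ are calm.

Fix such a level $i$ and a center $x$. Put $\gamma_0=2^{-H/100}$, and let $\gamma_0\le\gamma\le1/2$. We examine the three contributions to $f_i(x)$.

- *The groups.* For $j\in J_t$ we have $\Pr[I_{uj}=1]=\exp(-q_jm4^u)$. So the less likely value of $I_{uj}$ has probability at most $4^{1-|u-t|}$. Also, $\Pr[x\in S_j]\le4^{1-t}$. Thus for $\ell\ge2$,
$$\|\xi_{ij}-E\xi_{ij}\|_\ell\le C\sum_{u\le i}4^{u-|u-t|/\ell}\le C\,4^{i-|i-t|/\ell}.$$
Independent centered variables satisfy $\|\sum Z_j\|_\ell\le C\sqrt\ell\,(\sum\|Z_j\|_\ell^2)^{1/2}$, by symmetrization and Khintchine's inequality. Apply this within each group and sum over the groups. The centered contribution has $\ell$-norm at most
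$$C\sqrt\ell\,4^i\tau_0\sum_t(1+|t-i|)^44^{-|t-i|/\ell}\le C\ell^64^i\tau_0.$$
Take $\ell=\ln(8/\gamma)$. Except with probability $\gamma/8$, this contribution is within $C4^i\tau_0\ln^6(2/\gamma)$ of its mean.

- *Sparse coordinates.* Their contribution is a fixed number, unless a sparse set contains a center or a leaf below the level $i$ ancestor of $x$. This has probability at most $2L4^{-H/2}\le\gamma/8$.

- *Dense coordinates.* Let $i_0=\lceil\log H\rceil$ and $Z(x)=\sum_{j\text{ dense}}r_j\xi_{i_0j}(x)$. Except with probability $Le^{-H^2}\le\gamma/8$, the dense contribution equals $Z(x)$ at all levels from $i_0$ upwards. Let $\mu$ be a median of $Z(x)$. Let $\zeta\ge0$ be the least number such that $\Pr[|Z(x)-\mu|>\zeta]\le\gamma_0/8$.

**Case 1: $\zeta\le4^{H/4}\tau_0$ and $\Lambda>0$.** The three estimates give (2) with $\tau=C\tau_0$. Put $w=a\sigma_{(a)}/300$. Then $w/\tau=\Theta(H^2/a)$, and $1\le w/\tau\le H^2$. Choose a uniformly random center $x$ and a random interval $W$ of length $w$ containing $f_H(x)$. Call $W$ *rich* if it contains the $f_H$-values of at least $cH^3$ centers. By Lemma 7, $W$ is rich with probability $\beta\ge e^{-a/200}$.

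We next look for an edge that is stretched over $W$. Put $\delta_j(x)=X_j(x^-)-X_j(x^+)$, and let $j\in J_t$. Suppose that $S_j$ misses the skeleton, and that below the level $t$ ancestor of $x$ it contains leaves of exactly one sign. Then $|\delta_j(x)|=1$. This event has probability $(1-o(1))\,2e^{-z}(1-e^{-z})\ge1/5$, where $z=q_jm4^t/2\in[1/2,2)$. Since $|\delta_j|\le1$ always, it follows that with probability at least $1/9$,
$$\sum_{j\in J_t}r_j^2\delta_j(x)^2\ge\sigma_t^2/10.\tag{4}$$
Call $x$ *sensitive* if (4) holds for more than $a/18$ of the $a$ groups with the largest $\sigma_t$. The groups are independent. By Chernoff's bound, $x$ fails to be sensitive with probability at most $e^{-a/72}\le(1-\frac1{200})\beta$.

Thus with probability at least $\beta/200$, $W$ is rich and $x$ is sensitive. Given the sets and $W$, the center $x$ is uniform among the centers with values in $W$. Rich intervals in which less than a $1/400$ fraction of the centers are sensitive therefore account for at most $\beta/400$ of this probability. Now use (3). With probability at least $\beta/400-1/M\ge2^{-H}$, some interval $W$ of length $w$ contains the $g$-values of $Q=\Omega(H^3)$ sensitive centers. Fix such an outcome.

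There is an automorphism of $G$ that fixes the skeleton of $T$, exchanges each $v^+$ with $v^-$, and exchanges the positive and negative leaves of each center. Apply it to each $S_j$ independently with probability $1/2$. This operation preserves the distribution of the sets. It changes neither $g(x)$, nor the *midpoint* $(g(x^+)+g(x^-))/2$, nor the set of sensitive centers. For each $x$, it gives the numbers $\delta_j(x)$ independent random signs.

Suppose that none of the $Q$ centers has its midpoint in $W$. Then each has a neighbor whose value is outside $W$, and for half of them this happens on the same side. Proposition 9 gives $B\ge Qm/6$.

Otherwise, let $x$ be a sensitive center whose midpoint is in $W$. We make $g(x^-)-g(x^+)=\sum_jr_j\delta_j(x)$ large one group at a time, a device also used in [12]. By the Paley–Zygmund inequality, a sum with independent random signs is at least half its standard deviation with probability at least $3/32$. So each group satisfying (4) contributes at least $\sigma_t/7$ with this probability. All other coordinates together contribute a nonnegative amount with probability at least $1/2$. Hence with probability at least $\frac12(3/32)^H$,
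$$g(x^-)-g(x^+)>a\sigma_{(a)}/126>2w.$$
The edge $x^+x^-$ then passes over all of $W$, and Proposition 9 gives $B\ge Qm/3$.

Altogether, the gadget is bad with probability at least $2^{-H}\cdot\frac12(3/32)^H\ge100^{-H}$.

**Case 2: $\zeta>4^{H/4}\tau_0$.** By the minimality of $\zeta$, and after negating all $r_j$ if necessary, $\Pr[Z(x)>\mu+\zeta/2]\ge\gamma_0/16$.

Fix a node $A$ of level $H/8$. Arrange its descendants of level $i_0$ in disjoint pairs of siblings, and choose one center below each of them. This gives at least $2^{H/4}/(8H^2)$ pairs of centers $(x,x')$ with $d(x,x')\le32H^2$. The pairs are independent, and each satisfies
$$Z(x)\le\mu\quad\text{and}\quad Z(x')>\mu+\zeta/2$$
with probability at least $\gamma_0/32$. With probability $1-o(1)$, at least $2^{H/5}$ pairs do so.

Also with probability $1-o(1)$, the event in (3) holds, the sparse contribution to $f_H$ is constant below $A$, and the dense contribution equals $Z$ at every center below $A$. The contribution of the groups varies below $A$ by at most
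$$8\cdot4^{H/8}\sqrt L\,\sum_t\sigma_t\le16\cdot4^{3H/16}\Lambda\le\zeta/4.$$
So a single threshold separates $g(x)$ from $g(x')$ in all the successful pairs. Proposition 9 gives $B\ge2^{H/5}m/(32H^2+2)$, and the gadget is bad.

**Case 3: $\Lambda=0$ and $\zeta=0$.** The groups contribute nothing, and $Z(x)=\mu$ with probability $1-o(1)$. Take $A$ as in Case 2. With probability $1-o(1)$, at least half of the centers below $A$ have the same value of $h$. Let $x$ be one of them. Ties can be broken so that all the others lie between $x$ and $x^+$. Then $B\ge4^{H/8}m/6$.

Only Case 3 depends on how ties are broken. For PLOGBAND with $L\ge(\log n)^2$ the groups are nonempty, so this case has probability zero. $\Box$

### 4.3 The lower bound for symmetric embeddings

**Proof: (Theorem 3.)** We use the tree $T$. Let $h(v)=\langle r,\phi(v)-\phi(\text{hub})\rangle$, where $r$ is a standard normal vector. The distribution of $h$ is invariant under the automorphisms of $T$. We consider $h$ only on the skeleton.

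The *depth* of a vertex is its distance from the hub. Let $\bar h(v)$ be the average of $h$ over all vertices with the depth of $v$. Let $A$ be the hub or a node of positive level. Its *branches* are the components of $T-A$ that lie below it. For $v$ in a branch of $A$, define $h_A(v)$ as the average of $h$ at the depth of $v$ within this branch, minus the average at that depth over all branches of $A$. For other $v$, put $h_A(v)=0$. By telescoping,
$$h=\bar h+\sum_Ah_A.$$
Averaging over the cyclic shifts of the branches of $A$ annihilates $h_A$. The same shifts fix $\bar h$, and fix $h_{A'}$ whenever $A'\neq A$ is not below $A$. Hence the terms are uncorrelated, and being jointly normal, they are independent.

Condition on $\bar h$ and $h_{\text{hub}}$. The gadgets are now independent. We show that each of them forces $B\ge cH^{5/2}m$ with probability at least $e^{-CH}$, where $C$ does not depend on $b$. For large $b$, this and Proposition 8 prove the theorem.

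For a node $A$ of level $i\ge1$, the function $h_A$ takes a single value on the centers of each branch. These four values are exchangeable and sum to zero. Let $\sigma_i$ be their standard deviation, which depends only on $i$. They are distributed as four independent normal variables of variance $\frac43\sigma_i^2$, with their average subtracted.

Let $\tau_0=\max_i\sigma_i/4^i$, which is positive because $\phi$ is one-to-one. Suppose that the maximum is attained at level $l$, and put $\sigma=\sigma_l$. For a center $x$, let $f_i(x)$ be the sum of $h_A(x)$ over its ancestors $A$ of levels $1,\dots,i$. This is normal with standard deviation at most $2\cdot4^i\tau_0$. For the centers below a node $A$ of level $i$, we have $h(x)=z_A+f_i(x)$, where $z_A$ does not depend on $x$.

Shift the values of $f_i$ below a node of level $i$ by a common independent normal variable of variance $\frac43\sigma_{i+1}^2$, where $\sigma_{H+1}=0$. The resulting multisets form a hierarchy that satisfies (2) at every level, with $\tau=C\tau_0$.

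**Case 1: $l>H/2$.** Put $w=\sqrt H\tau_0/4$. Fix a node $A$ of level $l$, and let $y_1,\dots,y_4$ be its four values. Choose centers $x_1,x_2$ in its first two branches, and let $P$ be the path between them. For a suitable $C$, the following independent events each have probability at least $e^{-O(H)}$.

- Some interval $W\subseteq[-C\sqrt H\sigma,C\sqrt H\sigma]$ of length $w$ contains the $f_{l-1}$-values of $\Omega(H^{5/2})$ centers in the third branch. This follows from Lemma 7 with $a=H$, together with a normal tail bound for the at most $4^H$ centers.
- We have $h(x_2)-h(x_1)\ge\sqrt H\sigma$, and $y_1,y_2,f_{l-1}(x_1),f_{l-1}(x_2)$ are at most $C\sqrt H\sigma$ in absolute value. Here we use that $h(x_2)-h(x_1)$ is centered normal with standard deviation at least $\sigma$.

Let $y=(y_3-y_4)/2$, which has variance $2\sigma^2/3$. Exchanging the last two branches shows that $y$ is independent of the restriction of $h_A$ to the first two branches. Condition on this restriction and on all the other $h_{A'}$, and assume both events. The values of $h$ on $P$ are now fixed. The pile of centers lies in the interval $W+z_A-(y_1+y_2)/2+y$.

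Consider those $y$ for which this interval lies between $h(x_1)$ and $h(x_2)$ and contains no value of $h$ on $P$. As $P$ has fewer than $2\cdot4^l$ vertices, they form a set of measure at least $\sqrt H\sigma-2\cdot4^lw=\sqrt H\sigma/2$. They all satisfy $|y|=O(\sqrt H\sigma)$. So $y$ falls in this set with probability at least $e^{-O(H)}$. An edge of $P$ then passes over the pile, and Proposition 9 applies.

**Case 2: $l\le H/2$.** Put $w=\sqrt H\sigma$. Build a hierarchy as above, with the nodes of level $l$ in place of the centers, using only ancestors of levels greater than $l$. It has height $H-l$ and satisfies (2) with $\tau=C\sigma$. By Lemma 7, with probability at least $e^{-H/200}$ there are $Q=\Omega(H^{5/2})$ nodes $A$ of level $l$ whose values $z_A$ lie in one interval of length $w$.

The functions $f_l$ below these nodes are independent of each other and of the $z_A$. With probability at least $e^{-O(H)}$, the first node has centers $x_1,x_2$ below it with $f_l(x_1)<-2w$ and $f_l(x_2)>2w$. Indeed, for centers in its first two branches it suffices that $y_1<-2w$, $y_2>2w$, and $f_{l-1}(x_1)\le0\le f_{l-1}(x_2)$.

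By Markov's inequality, with probability at least $1/2$, half of the centers below the other $Q-1$ nodes have $|f_l|\le w$. These $(Q-1)4^l/2$ centers lie between $x_1$ and $x_2$, and $d(x_1,x_2)<2\cdot4^l$. Proposition 9 gives $B=\Omega(Qm)$. $\Box$

## 5 Proofs

### 5.1 Choosing a vertex to remove

We follow the elimination approach of [6], with radii chosen as in [2, 10]. The new ingredient is the choice of the vertex. We find a vertex whose neighborhood is rarely needed by any other vertex of $U$.

**Proof: (Lemma 4.)** For $0\le t\le\lceil\log n\rceil$, let
$$K_t=\{j:\ 16\cdot2^{-t}\le q_j<32\cdot2^{-t}\}.$$
The corresponding range of $p_j$ lies within $[1/n,\,1-1/\log\log n]$, and the ratio of its endpoints is at least $1+e^{-16}$. Hence $|K_t|\ge cL/\log n$.

Fix $U$. For $u\in U$, let $N_u=\{x:d(u,x)<d_u/2\}$ and $t_u=\lceil\log|N_u|\rceil$. The sets $N_u$ are disjoint. Say that $v\in U\setminus\{u\}$ *depends on $u$* in coordinate $j$ if $S_j$ is nonempty and all its points nearest to $v$ lie in $N_u$. A vertex $v$ depends on at most one $u$, and does so only if $S_j$ misses $N_v$.

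Let $\pi(u,t)$ be the probability that some vertex depends on $u$, averaged over $j\in K_t$. Then $\sum_u\pi(u,t)\le\sum_v\exp(-8\cdot2^{t_v-t})$. Hence
$$\sum_u2^{-t_u}\sum_{t\le t_u}\pi(u,t)\le\sum_t2^{-t}\sum_u\pi(u,t)\le\sum_v2^{-t_v}\sum_{s\in\mathbb Z}2^se^{-8\cdot2^s}\le\frac14\sum_v2^{-t_v}.$$
In the last step the sum over $s$ is bounded by $2\int_0^\infty e^{-8z}dz$. So there is a vertex $u$ with $\pi(u,t)\le1/4$ for all $t\le t_u$. Fix this vertex, and note that its choice does not depend on the sampled sets.

For $-1\le t\le t_u$, let $\rho_t$ be the minimum of $d_u/2$ and the least $\rho\ge0$ with $|N(u,\rho)|>2^t$ (infinite if there is none). Then $\rho_{-1}=0$ and $\rho_{t_u}=d_u/2$. Put $\Delta_t=\rho_t-\rho_{t-1}$. For real coefficients $(\lambda_v)_{v\in U\setminus\{u\}}$ with sum one, let
$$F_\lambda(S)=d(S,u)-\sum_v\lambda_vd(S,v).$$

Fix $t\ge0$ with $\Delta_t>0$. Then $|N(u,\rho_{t-1})|>2^{t-1}$. The set $O=\{x:d(u,x)<\rho_t\}$ lies in $N_u$ and has at most $2^t$ vertices. So for $j\in K_t$, the set $S_j$ meets $N(u,\rho_{t-1})$ with probability at least $1-e^{-8}$, and misses $O$ with probability at least $e^{-32}$.

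Suppose that $S_j$ meets $N(u,\rho_{t-1})$ and no vertex depends on $u$. Deleting $O$ from $S_j$ then leaves it nonempty, and changes no distance $d(S_j,v)$ for $v\in U\setminus\{u\}$. Hence
$$F_\lambda(S_j\setminus O)-F_\lambda(S_j)\ge\Delta_t,$$
and one of the two terms has absolute value at least $\Delta_t/2$. Averaged over $K_t$, this happens with probability at least $3/4-e^{-8}$.

Call $j$ *active* for $\lambda$ if $|F_\lambda(S_j)|>\Delta_t/3$. The set $S_j\setminus O$ is distributed as $S_j$ conditioned on missing $O$. So for each fixed $\lambda$, the expected fraction of active coordinates in $K_t$ is at least
$$\frac{3/4-e^{-8}}{1+e^{32}}\ge\alpha,\qquad\text{where }\alpha=e^{-33}.$$

To treat all $\lambda$ together we use sample compression [11]. Suppose that some $\lambda$ has fewer than $\alpha|K_t|/4$ active coordinates in $K_t$. The coefficient vectors for which its inactive coordinates remain inactive form a nonempty polyhedron. A minimal face of this polyhedron is an affine subspace, defined by $\sum\lambda_v=1$ and at most $k$ equations $F_\lambda(S_j)=\pm\Delta_t/3$. The point of least norm in this face also has fewer than $\alpha|K_t|/4$ active coordinates.

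There are at most $(2|K_t|+1)^k$ choices of indices and signs for these equations. Fix one choice and condition on the sets that it involves. This fixes the point of least norm, if it exists. The other coordinates are independent, and in expectation at least $\alpha|K_t|-k\ge\alpha|K_t|/2$ of them are active. By Chernoff's bound, the total probability of failure is at most
$$(2|K_t|+1)^k\,e^{-\alpha|K_t|/16}\le n^{-k-2},$$
provided that the constant in $L\ge Ck(\log n)^2$ is large enough.

Take a union bound over $U$ and $t$. With probability at least $1-1/n$, for every $U$ and every $\lambda$,
$$\Big|\phi(u)-\sum_v\lambda_v\phi(v)\Big|^2\ge\frac c{\log n}\sum_t\Delta_t^2.$$
Every index $t$ with $\rho_t>d_u/4$ satisfies $\log|N(u,d_u/4)|\le t\le t_u$. So there are at most $\kappa(u,d_u)$ such indices, and their $\Delta_t$ sum to at least $d_u/4$. The Cauchy–Schwarz inequality completes the proof. $\Box$

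### 5.2 Summing over sets

At a fixed vertex, the sum of the growth over all dyadic scales telescopes, as in [5, 7]. To use this we replace trees by paths, as in [6, Lemma 17]. We need the path to leave each vertex by a step that is, on average, not much longer than the distance from that vertex to its parent.

**Lemma 10** *Given a rooted tree on a $k$-set $U$, put $l(u)=\lceil\log d_u\rceil$ for each vertex $u$ other than the root. There is an ordering $x_1,\dots,x_k$ of $U$ that ends at the root and satisfies*
$$\sum_{i<k}d(x_i,x_{i+1})/2^{l(x_i)}\le6(k-1).$$

**Proof:** Fix a postorder of the tree. An *$l$-component* is a component of the forest formed by the parent edges of the vertices $u$ with $l(u)\le l$. Its *top* is its vertex closest to the root, and its *length* is the sum of its edge lengths. By induction on $l$, we order each $l$-component so that its top comes last. The $(-1)$-components are single vertices.

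An $l$-component $A$ is a union of $(l-1)$-components $A_1,\dots,A_s$. Number them so that their tops $z_1,\dots,z_s$ appear in postorder, and concatenate their orderings. Then $z_s$ is the top of $A$, and $l(z_i)=l$ for $i<s$.

The new step that leaves $z_i$ has length at most $d(z_i,z_{i+1})$ plus the length of $A_{i+1}$. A depth first traversal of $A$ passes through $z_1,\dots,z_s$ in this order, so $\sum_id(z_i,z_{i+1})$ is at most twice the length of $A$. Thus the new steps have total length at most three times the length of $A$. Summing over all components and all $l$, the expression in the lemma is at most
$$\sum_l3\cdot2^{-l}\sum_{u:\,l(u)\le l}2^{l(u)}\le6(k-1).\qquad\Box$$

**Proof: (Lemma 6.)** Let $\kappa_l(x)=2+\log(|N(x,2^{l-1})|/|N(x,2^{l-3})|)$, so that $\kappa(u,d_u)\le\kappa_{l(u)}(u)$. Define
$$\Psi(x,y)=\sum_{l=0}^{\lceil\log n\rceil}\kappa_l(x)\,2^{-l}\exp(-d(x,y)/2^l).$$
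By the definition of local density,
$$\sum_y\exp(-d(x,y)/2^l)\le\sum_{s\ge1}e^{1-s}|N(x,s2^l)|\le6D2^l.$$
Hence $\sum_y\Psi(x,y)\le6D\sum_l\kappa_l(x)=O(D\log n)$ for every $x$.

Apply Lemma 10 to a tree that attains $\omega(U)$. Since $1/d_u\le2\cdot2^{-l(u)}$, the resulting ordering satisfies
$$\omega(U)\le(2e^6)^{k-1}\prod_{i<k}\Psi(x_i,x_{i+1}).$$
Different sets give different sequences. Summing over $x_k,x_{k-1},\dots,x_1$ in turn proves the lemma. $\Box$

### 5.3 The growth of piles

**Proof: (Lemma 7.)** Let $\nu_i(z)$ be the number of points of $\Pi_i$ in $[z,z+w]$, and let
$$\beta_i(s)=\frac1{4^iw}\,E\int\nu_i(z)\,\mathbf 1[\nu_i(z)\ge2^s]\,dz.$$
This is the probability that a random interval of length $w$ containing $Y_i$ holds at least $2^s$ points. It is not affected by translating $\Pi_i$, and $\beta_i(0)=1$.

For four independent copies $\nu^1,\dots,\nu^4$ of $\nu_i$, with sum $\nu$, we have pointwise
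$$\nu\,\mathbf 1[\nu\ge2^{s+1}]\ \ge\ \sum_{j=1}^4\nu^j\,\mathbf 1[\nu^j\ge2^{s+1}]+2^{s+1}\,\mathbf 1\big[\nu^1,\nu^2\in[2^s,2^{s+1})\big].$$
Writing $F(z)=\Pr[2^s\le\nu_i(z)<2^{s+1}]$, we obtain
$$\beta_{i+1}(s+1)-\beta_i(s+1)\ge\frac{2^{s+1}}{4^{i+1}w}\int F(z)^2dz.\tag{5}$$
In particular, $\beta_i(s)$ is nondecreasing in $i$.

Call a level $i<H'$ *useful* if it satisfies (2) and $4^i\ge H^2$. There are at least $H/10$ useful levels. Suppose that $i$ is useful and that $\beta_i(s)-\beta_i(s+1)\ge\gamma$, where $\gamma$ is in the range allowed by (2).

Let $I$ be the set of those $z$ for which $[z,z+w]$ comes within $4^i\tau\ln^6(2/\gamma)$ of $\mu_i$. This is an interval of length at most $3\cdot4^i\tau\ln^6(2/\gamma)$. By (2), the values of $z$ outside $I$ contribute at most $\gamma/2$ to $\beta_i(s)-\beta_i(s+1)$. Hence $2^{s+1}\int_IF\ge4^iw\gamma/2$. Applying the Cauchy–Schwarz inequality in (5) gives
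$$\beta_{i+1}(s+1)-\beta_i(s+1)\ge\frac{w}{96\,\tau}\cdot\frac{2^{-s}\gamma^2}{\ln^6(2/\gamma)}.\tag{6}$$

We use (6) to double the size of the piles repeatedly. Define
$$y_t=2^{t/4}\ \ (t\le0),\qquad y_t=2^{t+4}-10t-15\ \ (t\ge0),$$
and put $\theta_t=e^{-y_t}$ and $\gamma_t=\theta_t-\theta_{t+1}$. Then $0<\gamma_t\le1/2$. The sum
$$A=\sum_{t\in\mathbb Z}2^t\,\theta_{t+1}\,\gamma_t^{-2}\ln^6(2/\gamma_t)$$
is finite. Indeed, for $t<0$ we have $\gamma_t=\Theta(2^{t/4})$, so the term is $O(2^{t/2}|t|^6)$. For $t\ge0$ we have $\gamma_t\ge\theta_t/2$ and $\theta_{t+1}/\theta_t^2=e^{-10t-5}$, so the term is $O(2^{7t}e^{-10t})$.

Let $s_0$ be the largest integer with $96A\,2^{s_0}\tau/w\le H/20$. Let $t_0$ be the largest integer with $y_{t_0}\le a/200$. Then $2^{s_0}=\Theta(Hw/\tau)$ and $2^{t_0}=\Theta(a)$, so $0<s_0+t_0=O(\log H)$. For $-s_0\le t<t_0$ we have
$$\gamma_t\ge\min\big(cH^{-3/4},\,\tfrac12e^{-H/200}\big)\ge2^{-H/100}.$$

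Now let $i$ increase from $0$, in stages $t=-s_0,\dots,t_0-1$. Stage $t$ begins with $\beta_i(s_0+t)\ge\theta_t$, and ends as soon as $\beta_i(s_0+t+1)\ge\theta_{t+1}$. The first stage can begin because $\beta_0(0)=1$. As long as stage $t$ has not ended, (6) applies at every useful level with $s=s_0+t$ and $\gamma=\gamma_t$. So the stage consumes at most
$$1+96\,(\tau/w)\,2^{s_0+t}\,\theta_{t+1}\gamma_t^{-2}\ln^6(2/\gamma_t)$$
useful levels. The total over all stages is at most $O(\log H)+H/20<H/10$, and therefore all stages are completed.

We conclude that $\beta_{H'}(s_0+t_0)\ge\theta_{t_0}\ge e^{-a/200}$, where $2^{s_0+t_0}=\Omega(aHw/\tau)$. $\Box$

## 6 Discussion

Theorems 1 and 3 restrict two families of algorithms. They are not hardness results for the bandwidth problem. Nor do they give a gap between bandwidth and local density, since our graphs have $B^*=\Theta(D)$. They show that sampling independent subsets and sorting cannot beat order $(\log n)^3$ with up to $n^\epsilon$ subsets, and that random projection of a one-to-one embedding cannot beat order $(\log n)^{5/2}$ unless the embedding breaks symmetry. We leave the following questions open.

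- Is Theorem 3 tight? That is, does every graph have a symmetric embedding whose random projection has bandwidth $O(B^*(\log n)^{5/2})$?
- Theorem 1 requires the coefficients to be chosen before the subsets. What ratio is possible in nearly linear time if they are chosen after the distances have been computed?
- Theorem 2 uses $O((\log n)^3)$ breadth first searches. What is the smallest $L$ for which PLOGBAND keeps the ratio $O((\log n)^3)$?
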